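# Testing Multinomial Hypotheses with a Data-Dependent Prior Concentration, with Applications to Detecting Sample Ratio Mismatches

Claude

*Autonomous unpublished manuscript*

## Abstract

The multinomial-Dirichlet Bayes factor controls Type-I error under optional stopping, provided that its prior concentration $k$ is fixed in advance. We study the cost of choosing $k$ after seeing the counts. For equal allocation and a fixed sample size there is no cost: the Bayes factor maximized over all $k$ reaches $1/u$ with null probability at most $u$, for any number of groups and units. This gives a sharp finite-sample tail bound for a statistic introduced by Good in 1967. The bound also holds under continuous monitoring along any prespecified nonincreasing schedule of concentrations, but it can fail for unequal allocation. For arbitrary allocation, choosing both the stopping time and $k\in[k_-,k_+]$ from the data gives an error probability of at most

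$$u\left(2+\sqrt{\log(1/u)/\pi}\,\log(k_+/k_-)\right).$$

This bound does not depend on the number of groups. For a fixed ratio $k_+/k_->1$, it is asymptotically exact in the worst case as $u\to0$. The first argument also shows that, at a fixed sample size, one may fit without penalty the scale of any symmetric prior on a Gaussian mean with known covariance, or a single variance component in a Gaussian linear mixed model.

## 1 Introduction

In a simply randomized experiment with $d\ge2$ groups, the recorded assignments should satisfy

$$x_1,x_2,\ldots\overset{\text{i.i.d.}}{\sim}\text{Multinomial}(1,\theta_0), \tag{1}$$

where $\theta_0$ is a known vector of positive probabilities. A departure from Equation 1, called a sample ratio mismatch, often reveals faulty assignment or lost data (Fabijan et al., 2019). Lindon and Malek (2020) monitor for such departures with the Bayes factor of a $\text{Dirichlet}(k\theta_0)$ alternative. By the inequality of Ville (1939), under the null this Bayes factor ever reaches $1/u$ with probability at most $u$.

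That guarantee holds for each $k$ separately. A good value of $k$, however, depends on the size of the mismatch, which is unknown before the fault is found. It is therefore tempting to try several values, or to fit $k$ by maximum likelihood. Ville's inequality does not cover either practice.

The maximized Bayes factor has a long history. Good (1967) proposed it as a test of equiprobability, in the form $G=\sqrt{2\log(\text{maximized Bayes factor})}$. Good and Crook (1974) found numerically that the asymptotic null distribution of $G$ stays accurate into the extreme tail. Levin and Reeds (1977) proved Good's conjecture that the Bayes factor is unimodal in $k$. Delampady and Berger (1990) studied such optimized Bayes factors as robust Bayesian bounds, and found that they tend to be much more conservative than p-values. We know of no finite-sample bound on the null tail of $G$ that is uniform in the numbers of groups and units.

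Existing finite-sample methods address different statistics. Bounds for the unrestricted likelihood ratio pay for all $d-1$ parameters (Agrawal, 2020). Mixture and stitching methods commit to their weights in advance (Robbins, 1970; Howard et al., 2021; Ryu and Wornell, 2024). The closest result in spirit is that of Ming, Shen and Wang (2026), who show that a betting fraction shared by independent, or more generally simultaneous, e-values can be optimized after the fact. Here the factors of the Bayes factor are sequentially dependent and their betting fractions vary with time.

This paper gives two inequalities. The first says that, under equal allocation, Ville's inequality holds as $k$ decreases just as it does when the sample size increases. The second gives the asymptotically exact worst-case price of choosing both the sample size and $k$ from the data, under any allocation. Section 2 defines the test and Section 3 states the results. Section 4 gives examples, a counterexample and extensions to other Bayesian tests. Section 5 discusses limitations. Proofs are in the appendix.

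## 2 Bayesian Multinomial Test with a Fitted Prior

Let $S_n=(S^n_1,\ldots,S^n_d)$ be the counts after $n$ units, and let $\mathbb P_{\theta_0}$ be the law in Equation 1. Let $\mathbb Q_k$ be the law of the data when $\theta\sim\text{Dirichlet}(k\theta_0)$. This is a Pólya urn, in which the next assignment has probability vector $(k\theta_0+S_n)/(k+n)$. With unit prior odds, the posterior odds equal the likelihood ratio of $\mathbb Q_k$ to $\mathbb P_{\theta_0}$ on the first $n$ observations:

$$O_n(k)=\frac{\text{Beta}(k\theta_0+S_n)}{\text{Beta}(k\theta_0)\,\theta_0^{S_n}}
=\frac{\prod_{i=1}^d\prod_{j=0}^{S_i^n-1}(k+j/\theta_{0,i})}{\prod_{j=0}^{n-1}(k+j)}. \tag{2}$$

Here $\text{Beta}(v)=\prod_i\Gamma(v_i)/\Gamma(\sum_iv_i)$ and $\theta_0^{S_n}=\prod_i\theta_{0,i}^{S^n_i}$.

We extend $\mathbb Q_k$ and $O_n(k)$ continuously to $k\in[0,\infty]$. Thus $O_n(\infty)=1$. Also $O_n(0)=\theta_{0,i}^{1-n}$ if all units are in group $i$, and $O_n(0)=0$ if two or more groups are occupied. For each fixed $k$, the process $O_n(k)$ is a nonnegative martingale with mean one under the null. The maximized odds and Good's statistic are

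$$\bar O_n=\max_{0\le k\le\infty}O_n(k),\qquad G_n=\sqrt{2\log\bar O_n}.$$

We call the allocation *equal* if $\theta_0=(1/d,\ldots,1/d)$.

## 3 Theoretical Results

Our first result allows the concentration to move during the experiment.

**Theorem 3.1.** (Maximal Inequality in the Prior Concentration)
*Let the allocation be equal, and let $\infty\ge k_0\ge k_1\ge k_2\ge\cdots\ge0$ be deterministic. Then for all $u\in(0,1)$,*

$$\mathbb P_{\theta_0}\big(\exists n\ge1,\ \exists k\in[k_n,k_{n-1}]:O_n(k)\ge1/u\big)\le u. \tag{3}$$

A constant schedule gives the guarantee of Lindon and Malek (2020). A schedule that falls from $\infty$ to $0$ in one step gives the following.

**Corollary 3.1.** (Good's Statistic)
*Under equal allocation, for every fixed $n$, every $d$, and all $u\in(0,1)$ and $g>0$,*

$$\mathbb P_{\theta_0}(\bar O_n\ge1/u)\le u,\qquad \mathbb P_{\theta_0}(G_n\ge g)\le e^{-g^2/2}. \tag{4}$$

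Thus $1/\bar O_n$ is a valid p-value. The constant cannot be improved, since all units fall in one group with probability $d^{1-n}$, and then $\bar O_n=d^{n-1}$.

The proof, in appendix section A, rests on two monotonicity properties. Every $O_n(k)$ increases with the imbalance of the counts, and lowering $k$ makes the whole path of the urn more imbalanced. Together these replace the martingale property in the proof of Ville's inequality.

**Remark 3.1.** Suppose that units carry segment labels, such as day or browser, that are independent of the assignments. Theorem 3.1 remains true when $O_n(k)$ is the product of the within-segment Bayes factors with a shared $k$. The segments may have different sizes.

The next result shows that the exponent in Equation 4 is correct all the way to the most extreme outcome.

**Proposition 3.1.** *Under equal allocation, if $d^{1-n}\le u\le1/2$, then*

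$$\mathbb P_{\theta_0}(\bar O_n\ge1/u)\ge\frac{u}{22\,n^5d}.$$

Hence $-\log\mathbb P_{\theta_0}(G_n\ge g)=g^2/2+O(\log(nd))$ throughout this range. This is a rigorous counterpart, on the logarithmic scale, of the observation of Good and Crook (1974). The proof is in appendix section E.

We now allow any allocation, and any dependence of $k$ and the stopping time on the data. The key is a deterministic inequality, proved in appendix section B.

**Lemma 3.1.** (Parabolic Lower Bound)
*For any $\theta_0$ and any counts, if $\hat k\in(0,\infty)$ is a stationary point of $k\mapsto O_n(k)$, then $O_n(\hat k)=\bar O_n$ and*

$$\log O_n(k)\ge\Big[1-\big(1-\hat k/k\big)^2\Big]\log\bar O_n\qquad\text{for all }k>0. \tag{5}$$

The first assertion is the unimodality studied by Levin and Reeds (1977). What we add is Equation 5. Its right side has the form $\lambda w-\lambda^2v/2$ with $\lambda=1/k$. The peak of the Bayes factor is therefore at least as wide as that of a one-dimensional Gaussian likelihood ratio of the same height and location, however many groups there are.

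**Theorem 3.2.** (Optional Stopping with a Fitted Prior)
*For every $d$, every $\theta_0$, all $0<k_-\le k_+<\infty$ and all $u\in(0,1)$,*

$$\mathbb P_{\theta_0}\big(\exists n\ge1,\ \exists k\in[k_-,k_+]:O_n(k)\ge1/u\big)
\le u\left(2+\sqrt{\frac{\log(1/u)}{\pi}}\,\log\frac{k_+}{k_-}\right). \tag{6}$$

**Remark 3.2.** An elementary change of prior gives the bound $u\,(1+(d-1)\log(k_+/k_-))$. This can be smaller for very small $d$, but it grows linearly with the number of groups.

Both bounds are proved in appendix section C. The leading term of Equation 6 cannot be improved.

**Theorem 3.3.** (Sharpness)
*Fix $R>0$. Let $\operatorname{Err}(u,R)$ be the supremum of the left side of Equation 6 over $d$, $\theta_0$ and $k_-$, with $k_+=e^Rk_-$. Then*

$$\lim_{u\to0}\frac{\operatorname{Err}(u,R)}{u\sqrt{\log(1/u)}}=\frac R{\sqrt\pi}.$$

The lower bound, proved in appendix section D, uses only equal allocations and a deterministic schedule with $k$ proportional to $n$. The direction of the schedule in Theorem 3.1 is therefore essential: widening the prior on a fixed schedule is free, while narrowing it can cost as much as refitting it at every look.

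The restriction on the range of $k$ can be exchanged for a finite horizon, or for an explicit penalty. Call $n$ *regular* if $\bar O_n>1$ and at least two groups are occupied. At such times the maximizer $\hat k_n$ is unique and lies in $(0,\infty)$.

**Corollary 3.2.** (Unrestricted Fitting and Confidence Sequences)
*Let $\theta_0$ be arbitrary and $u\in(0,1)$.*

*(a) For every horizon $N$,*

$$\mathbb P_{\theta_0}(\exists n\le N:\bar O_n\ge1/u)\le3u\left(1+\sqrt{\log(1/u)/\pi}\,\log N\right).$$

*(b) Let $p_0=1$. Set $p_n=p_{n-1}$ if $n$ is not regular, and otherwise set*

$$p_n=\min\left(p_{n-1},\ \frac{2\,(2+|\log\hat k_n|)^2\sqrt{1+\log\bar O_n}}{\sqrt\pi\;\bar O_n}\right).$$

*Then $\mathbb P_{\theta_0}(\exists n:p_n\le u)\le u$.*

Write $p_n(\theta)$ for this p-value computed with null $\theta$ and priors $\text{Dirichlet}(k\theta)$. The sets $\{\theta:p_n(\theta)>u\}$ form a confidence sequence with coverage at least $1-u$ on the open simplex.

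## 4 Examples

### 4.1 False Positive Control Compared to the $\chi^2$ Test

Suppose that units are hashed into $d=10^4$ equally likely buckets, and that exactly one pair among the first ten units shares a bucket. At least one collision occurs with null probability about $0.0045$.

Pearson's statistic equals $11990$ on $9999$ degrees of freedom, for a nominal p-value below $10^{-38}$. The Bayes factor is $(1+10^4/k)/\prod_{j=1}^9(1+j/k)$, whose maximum is about $88$. Corollary 3.1 gives the valid p-value $0.011$, with no simulation and no advance choice of $k$.

### 4.2 Monitoring with a Refitted Prior

Suppose that an analyst refits $k\in[10,10^4]$ after every observation. At the threshold $1/u=225$, the factor in Equation 6 is about $11.07$, so the false positive probability is below $0.05$. This threshold works for every allocation and every number of groups, with no limit on the duration of the experiment. For $d=1000$, the factor in Remark 3.2 is about $6900$.

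### 4.3 Unequal Allocation

Corollary 3.1 can fail without equal allocation. Take $\theta_0=(1-1/n,1/n)$ and $1/u=(1-1/n)^{1-n}$, which tends to $e$.

If $S_2^n=0$, then $\bar O_n=1/u$, and this outcome has limiting probability $e^{-1}$. The count $S^n_2$ is asymptotically Poisson with mean one under the null, and geometric with mean one under $\mathbb Q_n$. So if $S_2^n=5$, then

$$O_n(n)\to\frac{2^{-6}}{e^{-1}/120}>e.$$

Both outcomes eventually lead to rejection, and $\liminf_n\mathbb P_{\theta_0}(\bar O_n\ge1/u)/u\ge1+1/120$.

### 4.4 Other Bayesian Tests

The argument for Theorem 3.1 does not depend on conjugacy.

**Theorem 4.1.** *In each of the following fixed-sample problems, the null probability that $\sup_tL_t\ge1/u$ is at most $u$.*

*(a) The null is equal allocation. For $t\in[0,1]$, $L_t$ is the Bayes factor for the prior $\theta=(1-t)\theta_0+tW$, where $W$ has any fixed exchangeable law on the simplex.*

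*(b) The data are $N(\mu,I_p)$ and the null is $\mu=0$. For $t\ge0$, $L_t$ is the Bayes factor for the prior $\mu=tW$, where $W$ has any fixed law with $W\overset{d}{=}-W$.*

*(c) The data are $N(X\beta,\sigma^2(I+tK))$, with $X$ and $K\succeq0$ known, $\beta$ and $\sigma^2$ unknown, and positive residual degrees of freedom. The null is $t=0$. For $t\ge0$, $L_t$ is the restricted likelihood ratio with $\sigma^2$ profiled out.*

In (a), $t$ is the fraction of traffic affected by a fault with pattern $W$. Part (c) says that the restricted likelihood ratio statistic $2\log\sup_tL_t$ exceeds $x$ with probability at most $e^{-x/2}$ for every design. Its exact law depends on the design and is usually simulated (Crainiceanu and Ruppert, 2004).

## 5 Discussion

Under equal allocation, an analyst may choose either the stopping time or the prior concentration from the data without changing the threshold $1/u$. Choosing both has a cost, whose worst-case leading term is given by Theorems 3.2 and 3.3. Corollary 3.1 also links two measures of evidence: the smallest Bayes factor in favor of the null, over symmetric Dirichlet priors, is itself a frequentist p-value.

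There are three limitations. First, $\bar O_n$ has mean greater than one for $n\ge2$. It is not an e-value and should not be multiplied across experiments.

Second, Corollary 3.2(b) is proved by comparison with a hierarchical Bayes factor. An analyst who commits to that hyperprior and integrates over it will reject at least as early. The sequential bounds serve to calibrate fitted priors in closed form.

Third, we have not determined whether Corollary 3.1 holds for all allocations with $u$ replaced by a universal multiple of $u$. Section 4.3 shows that the multiple would have to exceed one. Corollary 3.2(a) gives a bound that is free of $d$ and $\theta_0$, but has logarithmic factors in $n$ and $u$.

## References

R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inform. Theory*, 66(10):6297–6302, 2020.

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.

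Y. Azar, A. Z. Broder, A. R. Karlin, and E. Upfal. Balanced allocations. *SIAM J. Comput.*, 29(1):180–200, 1999.

C. M. Crainiceanu and D. Ruppert. Likelihood ratio tests in linear mixed models with one variance component. *J. Roy. Statist. Soc. B*, 66(1):165–185, 2004.

M. Delampady and J. O. Berger. Lower bounds on Bayes factors for multinomial distributions, with application to chi-squared tests of fit. *Ann. Statist.*, 18(3):1295–1316, 1990.

A. Fabijan, J. Gupchup, S. Gupta, J. Omhover, W. Qin, L. Vermeer, and P. Dmitriev. Diagnosing sample ratio mismatch in online controlled experiments. In *KDD*, pages 2156–2164, 2019.

I. J. Good. A Bayesian significance test for multinomial distributions. *J. Roy. Statist. Soc. B*, 29(3):399–431, 1967.

I. J. Good and J. F. Crook. The Bayes/non-Bayes compromise and the multinomial distribution. *J. Amer. Statist. Assoc.*, 69:711–720, 1974.

S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 49(2):1055–1080, 2021.

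B. Levin and J. Reeds. Compound multinomial likelihood functions are unimodal: proof of a conjecture of I. J. Good. *Ann. Statist.*, 5(1):79–87, 1977.

D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. American Mathematical Society, second edition, 2017.

M. Lindon and A. Malek. Sequential testing of multinomial hypotheses with applications to detecting implementation errors and missing data in randomized experiments. arXiv:2011.03567, 2020.

J. Ming, Y. Shen, and R. Wang. Optimized combination of independent or simultaneous e-values. Preprint, 2026.

C. M. Newman and A. L. Wright. Associated random variables and martingale inequalities. *Z. Wahrsch. Verw. Gebiete*, 59:361–371, 1982.

J. Pickands. Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.*, 145:51–73, 1969.

Y. Rinott. Multivariate majorization and rearrangement inequalities with some applications to probability and statistics. *Israel J. Math.*, 15:60–77, 1973.

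H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 41(5):1397–1409, 1970.

J. J. Ryu and G. W. Wornell. Gambling-based confidence sequences for bounded random vectors. In *ICML*, 2024.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

## A Uniform Bounds over the Prior Concentration

The first lemma is the telescoping argument behind the demimartingale maximal inequality (Newman and Wright, 1982), written for likelihood ratios. Ming, Shen and Wang (2026) use demimartingales for a related purpose.

**Lemma A.1.** *Let $\mathcal G_1\subseteq\cdots\subseteq\mathcal G_m$ be $\sigma$-fields. Let $L_j$ be the density of a probability measure $Q_j$ with respect to $P$ on $\mathcal G_j$, and put $A_j=\{\max_{l\le j}L_l\ge1/u\}$. If $Q_{j+1}(A_j)\ge Q_j(A_j)$ for all $j<m$, then $P(A_m)\le u$.*

**Proof.** We have $Q_1(A_1)\ge P(A_1)/u$. The set $A_{j+1}\setminus A_j$ belongs to $\mathcal G_{j+1}$, and $L_{j+1}\ge1/u$ on it. Hence

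$$Q_{j+1}(A_{j+1})\ge Q_j(A_j)+P(A_{j+1}\setminus A_j)/u.$$

Summing gives $1\ge Q_m(A_m)\ge P(A_m)/u$. ∎

Let $T_r(v)$ be the sum of the $r$ largest entries of $v$, with $T_0=0$. For vectors with equal totals, write $v\succeq v'$ if $T_r(v)\ge T_r(v')$ for all $r$. A function is Schur-convex if it is nondecreasing in this order. The next lemma uses the rank coupling of Azar et al. (1999).

**Lemma A.2.** *Under equal allocation, if $k\le k'$, the count processes $S_n$ under $\mathbb Q_k$ and $S_n'$ under $\mathbb Q_{k'}$ can be coupled so that $S_n\succeq S_n'$ for all $n$.*

**Proof.** The sorted counts agree at $n=1$. Suppose that the counts at time $n$, sorted in decreasing order, satisfy $v\succeq v'$. Under $\mathbb Q_k$, the next unit joins a group of rank at most $r$ with probability

$$\frac rd+\frac n{k+n}\left(\frac{T_r(v)}n-\frac rd\right).$$

The bracket is nonnegative, so this is at least the corresponding probability for $(k',v')$. A common uniform variable therefore selects ranks $i\le i'$ in the two urns.

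Let $f$ be the first index with $v_f=v_i$, and $f'$ the first with $v'_{f'}=v'_{i'}$. The new unit raises $T_r(v)$ by one exactly when $r\ge f$, and raises $T_r(v')$ by one exactly when $r\ge f'$. The order can thus be lost only if $T_r(v)=T_r(v')$ for some $f'\le r<f$.

In that case, comparing $T_{r-1}$ gives $v_r\le v_r'$. Since $f'\le r<i\le i'$, the vector $v'$ is constant on the indices $r,\ldots,i$. Thus $v_l\le v_r\le v_l'$ for $r<l\le i$. The first inequality is strict at $l=i$, because $r<f$. This gives $T_i(v)<T_i(v')$, a contradiction. ∎

**Proof of Theorem 3.1.** For $0<k<\infty$, Equation 2 expresses $\log O_n(k)$ as a constant plus $\sum_i\varphi(S^n_i)$, where the increments $\varphi(j+1)-\varphi(j)=\log(k+jd)$ increase in $j$. By Karamata's inequality, $O_n(k)$ is Schur-convex in $S_n$. The cases $k=0,\infty$ follow by continuity.

Take finitely many pairs $(n_j,\kappa_j)$ allowed in Equation 3. Order them so that $n_j$ is nondecreasing and $\kappa_j$ is nonincreasing. Set

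$$L_j=O_{n_j}(\kappa_j),\qquad Q_j=\mathbb Q_{\kappa_j},\qquad \mathcal G_j=\sigma(x_1,\ldots,x_{n_j}).$$

The event $A_j$ is preserved when every count vector on the path increases in the order $\succeq$. Lemma A.2 gives $Q_{j+1}(A_j)\ge Q_j(A_j)$, so Lemma A.1 applies.

Apply this bound at a level $u'>u$, and let the finite sets increase to a countable dense set of allowed pairs. By continuity in $k$, the event in Equation 3 has probability at most $u'$. Now let $u'\downarrow u$. ∎

For Remark 3.1, condition on the segment labels and apply Lemma A.2 independently within each segment.

**Proof of Theorem 4.1.** In each case $L_t$ is continuous in $t$, and is the density of a law $Q_t$ with respect to the null. By Lemma A.1 and the same limiting argument, it suffices to show that $Q_t(A)$ is nondecreasing in $t$ for every event $A=\{\max_{l\le j}L_{t_l}\ge1/u\}$.

(a) By exchangeability and Muirhead's inequality, each $L_t$ is Schur-convex in the counts, and so is the indicator of $A$. The multinomial expectation of a Schur-convex function is Schur-convex in $\theta$ (Rinott, 1973). For each $W$, the vector $(1-t)\theta_0+tW$ increases with $t$ in the order $\succeq$. Averaging over $W$ proves the claim.

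(b) The function $L_t(x)=\mathbb E\exp(tW^\top x-t^2\|W\|^2/2)$ is convex and even, so $A^c$ is convex and symmetric. For such a set and a standard normal vector $\xi$, the probability $\mathbb P(\xi+tw\in A^c)$ is nonincreasing in $t\ge0$ for every $w$ (Anderson, 1955). Average over $w$.

(c) Suitable orthonormal residual contrasts $z_1,\ldots,z_m$ are independent $N(0,\sigma^2(1+t\lambda_i))$ variables, with $\lambda_i\ge0$. With $w_i=z_i^2/\|z\|^2$,

$$L_t=\prod_i(1+t\lambda_i)^{-1/2}\left(\sum_i\frac{w_i}{1+t\lambda_i}\right)^{-m/2}.$$

This is the density of $z/\|z\|$ with respect to the uniform law on the sphere. Couple these laws through $w_i(t)\propto(1+t\lambda_i)\xi_i^2$. For $t'>t$, the vector $w(t')$ reweights $w(t)$ by $(1+t'\lambda_i)/(1+t\lambda_i)$, which increases with $\lambda_i$. By Chebyshev's covariance inequality, the average of the nonincreasing function $1/(1+s\lambda_i)$ cannot increase. So every $L_s$ is nondecreasing along the coupling. ∎

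## B Shape of the Posterior Odds

Fix the data and write $Z(k)=\log O_n(k)$. Let $Y_1,\ldots,Y_n$ list the numbers $j/\theta_{0,i}$ for $0\le j<S_i^n$ and $1\le i\le d$. For $y>0$, define

$$C(y)=\#\{m:Y_m<y\},\qquad C_0(y)=\min(n,\lceil y\rceil),\qquad D=C_0-C.$$

The function $D$ is integer-valued and vanishes for large $y$. Equation 2 gives

$$Z(k)=\int_0^\infty\frac{D(y)}{k+y}\,dy. \tag{7}$$

The idea of studying this likelihood through sign changes is due to Levin and Reeds (1977).

**Proof of Lemma 3.1.** Put $\Delta(y)=\int_0^yD(v)\,dv$. We first show that

$$D(y)<0\quad\Longrightarrow\quad\Delta(y)\le0. \tag{8}$$

Within each group, the numbers $Y_m<y$ form an arithmetic progression starting at zero, so their average is at most $y/2$. Hence

$$\int_0^yC(v)\,dv=\sum_m(y-Y_m)_+\ge\frac{y\,C(y)}2.$$

Suppose that $D(y)<0$, and let $q=C_0(y)$. Then $q+1\le C(y)\le n$, so $q=\lceil y\rceil\ge y$. Therefore

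$$\int_0^yC_0(v)\,dv=qy-\frac{q(q-1)}2\le\frac{y(q+1)}2\le\frac{y\,C(y)}2,$$

which proves Equation 8.

By Equation 8, once $\Delta$ is positive it never decreases. There is thus a $y^*\in[0,\infty]$ such that $\Delta\le0$ on $[0,y^*]$ and $D\ge0$ on $(y^*,\infty)$. Define

$$H(y)=\int_0^y\frac{D(v)}{(\hat k+v)^2}\,dv
=\frac{\Delta(y)}{(\hat k+y)^2}+2\int_0^y\frac{\Delta(v)}{(\hat k+v)^3}\,dv.$$

Then $H\le0$ on $[0,y^*]$, and $H$ is nondecreasing afterwards. For large $y$ we have $H(y)=-Z'(\hat k)=0$. So $H\le0$ everywhere.

Integrating Equation 7 by parts gives

$$Z(k)=\int_0^\infty\frac{(\hat k+y)^2}{k+y}\,dH(y)
=\int_0^\infty\left[1-\left(\frac{k-\hat k}{k+y}\right)^2\right](-H(y))\,dy. \tag{9}$$

In particular, $Z(\hat k)=\int_0^\infty(-H(y))\,dy\ge0$. The bracket lies between $1-(1-\hat k/k)^2$ and $1$, which proves both assertions. ∎

**Lemma B.1.** *If only one group is occupied, then $\bar O_n=O_n(0)$. If $n$ is regular, the maximizer is a unique stationary point $\hat k_n\ge1/n$. If in addition $\bar O_n>2$, then $\hat k_n<n^2$.*

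**Proof.** With one occupied group, each factor $(k+j/\theta_{0,i})/(k+j)$ is nonincreasing in $k$.

If $n$ is regular, then $O_n(0)=0$ and $O_n(\infty)=1<\bar O_n$. The maximum is therefore interior, and Equation 9 shows that it is unique. At least two of the $Y_m$ vanish, so stationarity gives

$$2\le\sum_m\frac{\hat k_n}{\hat k_n+Y_m}=\sum_{j=0}^{n-1}\frac{\hat k_n}{\hat k_n+j}\le1+n\hat k_n.$$

Put $\gamma_m=Y_m/(\hat k_n+Y_m)$. If $\hat k_n\ge n^2$, stationarity also gives $\sum_m\gamma_m=\sum_jj/(\hat k_n+j)\le1/2$. Then $\bar O_n\le\prod_m(1-\gamma_m)^{-1}\le2$. ∎

## C Uniform Bounds over Time and Concentration

For a finite measure $\mu$, the process $M_n=\int O_n(k)\,\mu(dk)$ is a nonnegative martingale. Ville's inequality bounds the probability that it ever reaches $1/u$ by $u$ times the total mass of $\mu$.

**Proof of Theorem 3.2.** Let $b=\log(1/u)$ and

$$\mu=\delta_{k_-}+\delta_{k_+}+\sqrt{b/\pi}\;\mathbf 1_{[k_-,k_+]}(k)\,\frac{dk}k.$$

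It suffices to show that $\max_{[k_-,k_+]}O_n\ge e^b$ implies $M_n\ge e^b$. This is immediate if the maximum is attained at an endpoint.

Otherwise it is attained at a stationary point $\hat k$. Write $\hat k/k=1+s$. For $|s|<1$, Lemma 3.1 gives $O_n(k)\ge e^be^{-bs^2}$. Let

$$v=\min\big(1-\hat k/k_+,\ \hat k/k_--1\big)\in(0,1).$$

All $s\in[-v,v]$ correspond to points of $[k_-,k_+]$, and one of the two atoms has $|s|=v$. Since $(1+s)^{-1}+(1-s)^{-1}\ge2$,

$$e^{-b}M_n\ge e^{-bv^2}+\sqrt{\frac b\pi}\int_{-v}^v\frac{e^{-bs^2}}{1+s}\,ds
\ge e^{-bv^2}+\operatorname{erf}(v\sqrt b)\ge1.$$

The last step is the standard bound $1-\operatorname{erf}(z)\le e^{-z^2}$ for $z\ge0$. ∎

**Proof of Remark 3.2.** Since $C(y)\le\min(n,\sum_i\lceil y\theta_{0,i}\rceil)$, we have $-D\le d-1$. Equation 7 then gives $kZ'(k)\le d-1$. Thus $O_n(k)\ge(k/k^*)^{d-1}O_n(k^*)$ for $k\le k^*$. Taking $\mu=\delta_{k_-}+(d-1)\mathbf 1_{[k_-,k_+]}\,dk/k$ gives $M_n\ge O_n(k^*)$ for every $k^*\in[k_-,k_+]$. ∎

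**Proof of Corollary 3.2.** (a) We may assume $u<1/3$. By Lemma B.1, if $\bar O_n\ge1/u$ and $n\le N$, the maximum is attained at $k=0$ or in $[1/N,N^2]$. Apply Ville's inequality to the first case and Theorem 3.2 to the second.

(b) Let $\mu$ be the law under which $\log k$ has density $w(s)=(2+|s|)^{-2}$. The function $\log w$ is 1-Lipschitz. At a regular time, put $\beta=\log\bar O_n$ and $x=\hat k_n/k$. Integrating Equation 5 over $k\ge\hat k_n$ gives

$$M_n\ge\bar O_n\,w(\log\hat k_n)\int_0^1e^{-\beta(1-x)^2}dx.$$

Squaring the integral and restricting the unit square to a quarter disc shows that its square is at least

$$\frac{\pi(1-e^{-\beta})}{4\beta}\ge\frac{\pi}{4(1+\beta)}.$$

So $p_n\le u$ implies $M_m\ge1/u$ for some $m\le n$. ∎

## D Sharpness of the Sequential Bound

**Proof of Theorem 3.3.** The upper bound follows from Theorem 3.2. For the lower bound, fix $u$ and take equal allocation. Put

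$$g=\sqrt{2\log(1/u)},\qquad\nu=d-1,\qquad\rho=g\sqrt{2/\nu}.$$

For an integer $M$, use $k=n/\rho$ at times $M\le n\le Me^R$. These concentrations lie in an interval whose endpoints have ratio $e^R$.

Fix $d$ and let $M\to\infty$. Write $\tilde\theta=(k\theta_0+S_n)/(k+n)$, and let $X_n^2$ be Pearson's statistic. Under the null, Stirling's formula and a second-order expansion give

$$\begin{aligned}
\log O_n(n/\rho)&=(n+k)D_{KL}(\tilde\theta\,\|\,\theta_0)-\frac\nu2\log(1+\rho)+o_P(1)\\
&=\frac{\rho}{2(1+\rho)}X_n^2-\frac\nu2\log(1+\rho)+o_P(1).
\end{aligned}$$

Take $n=\lfloor Me^s\rfloor$ for $s$ in a finite set $F\subset(0,R)$. By the multivariate central limit theorem, the statistics $X_n^2$ converge jointly to

$$X(s)=\sum_{l=1}^\nu e^{-s}B_l(e^s)^2,$$

where the $B_l$ are independent standard Brownian motions.

Next let $d\to\infty$. The variables $(X(s)-\nu)/\sqrt{2\nu}$ converge jointly to $U(s)$, a centered Gaussian process with covariance $e^{-|s-s'|}$. The limiting log odds therefore converge jointly to $gU(s)-g^2/2$, which exceeds $\log(1/u)$ exactly when $U(s)>g$.

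Applying the portmanteau theorem to both limits gives $\operatorname{Err}(u,R)\ge\mathbb P(\max_FU>g)$. Since $U$ has continuous paths, letting $F$ increase to a dense set yields

$$\operatorname{Err}(u,R)\ge\mathbb P\Big(\sup_{0\le s\le R}U(s)>g\Big).$$

For this covariance and fixed $R$, the theorem of Pickands (1969) states that the right side is $(1+o(1))\,Rg\,e^{-g^2/2}/\sqrt{2\pi}$ as $g\to\infty$. This equals $(1+o(1))\,Ru\sqrt{\log(1/u)/\pi}$. ∎

## E Lower Bounding the Tail of Good's Statistic

**Proof of Proposition 3.1.** Let $A$ be the set of count vectors with $\bar O_n\ge1/u$. It contains every vector with a single occupied group, so $\mathbb Q_0(A)=1$. Corollary 3.1 gives $\mathbb Q_\infty(A)\le1/2$. Choose $k\in(0,\infty]$ with $\mathbb Q_k(A)=1/2$. Under $\mathbb Q_k$, all units share a group with probability at least $\prod_{j=1}^{n-1}j/(k+j)\ge1-nk$. Hence $k\ge1/(2n)$.

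Consider the Markov chain that removes a uniformly chosen unit and redraws it from the urn. It is reversible with respect to $\mathbb Q_k$. Measure distance between count vectors by the number of single-unit moves. From adjacent vectors, remove corresponding units and couple the redraws maximally. The expected distance after one step is at most

$$\left(1-\frac1n\right)\left(1+\frac1{k+n-1}\right)=1-\frac1{n\,(1+(n-1)/k)}\le1-\frac1{2n^3}.$$

This contraction extends to all pairs along shortest paths. A contraction factor $1-\gamma$ implies a spectral gap of at least $\gamma$ (Levin and Peres, 2017, Theorem 13.1).

Let $\partial A$ be the set of vectors in $A$ with a neighbor outside $A$. The Poincaré inequality for the indicator of $A$ gives

$$\mathbb Q_k(\partial A)\ge\frac{\mathbb Q_k(A)\,\mathbb Q_k(A^c)}{2n^3}=\frac1{8n^3}.$$

For every vector in $A$ there is a $\kappa\ge1/n$ with $O_n(\kappa)\ge\bar O_n/e$. With two or more occupied groups this follows from Lemma B.1. With one occupied group, $O_n(1/n)/O_n(0)\ge(1+1/n)^{1-n}\ge1/e$.

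By Equation 2, moving one unit changes $O_n(\kappa)$ by a factor of at most $1+(n-1)d/\kappa\le n^2d$. It follows that $O_n(k)\le\bar O_n\le en^2d/u$ on $\partial A$. Therefore

$$\mathbb P_{\theta_0}(A)\ge\frac{u\,\mathbb Q_k(\partial A)}{en^2d}\ge\frac u{8e\,n^5d}\ge\frac u{22\,n^5d}.\qquad∎$$
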